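# Hölder regularity and the rate of convergence in the CLT for general sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_n=n^{-1}T^{1/2}XX^*T^{1/2}$, where $X$ is $p\times n$, $p/n\to y\in(0,\infty)$, and $T$ is any nonnegative definite matrix of bounded norm. The entries of $X$ are i.i.d. and standardized, with a finite sixth moment. They are either real (with $T$ real) or complex with $\mathbb Ex_{ij}^2=0$. Consider a real test function of Hölder class $C^s$ with nondegenerate asymptotic variance. We prove that its linear spectral statistic, with the usual deterministic centering and scaling, is within $O(n^{-(s-1)/2}\log n)$ of the normal law in Kolmogorov–Smirnov distance if $1<s\le3$, and within $O(n^{-1})$ if $s>3$. We also show that, over this class of models, the power of $n$ is optimal for every $s>1$. For $C^3$ functions the previous bound was $O(n^{-1/2+\kappa})$, under ten moments.

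## 1. Introduction

### 1.1. Main results

Cui, Liu, Hu and Bai (2026) gave a central limit theorem (CLT), with rate $n^{-1/2+\kappa}$, for linear spectral statistics (LSSs) of general sample covariance matrices and $C^3$ test functions. This paper determines, up to one logarithm, how the worst-case rate depends on the smoothness of the test function.

Let
$$B=B_n=\frac1nT^{1/2}XX^*T^{1/2},\qquad X=(x_{ij})_{p\times n},\qquad y_n=p/n .$$
Write $F^{B_n}$ and $H_p$ for the empirical spectral distributions of $B_n$ and $T=T_p$. Let $F^{y_n,H_p}$ be the Marchenko–Pastur law with these parameters. The centered LSS is $\int f\,dG_n$, where
$$G_n=p\,(F^{B_n}-F^{y_n,H_p}).$$

Put $\langle A\rangle=n^{-1}\operatorname{tr}A$. Let $\underline m_n$ be the Stieltjes transform of $(1-y_n)\delta_0+y_nF^{y_n,H_p}$, and let $\omega=-1/\underline m_n$. For $z\in\mathbb C^+$, $\omega(z)$ is the unique solution $w\in\mathbb C^+$ of
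$$\mathfrak z(w):=w\big(1-\langle T(T-w)^{-1}\rangle\big)=z\tag{1.1}$$
(Silverstein, 1995). Also $\omega(\bar z)=\overline{\omega(z)}$.

For $s=k+\tau$, with $k$ an integer and $0<\tau\le1$, the class $C^s$ consists of the functions with $k$ bounded derivatives whose $k$-th derivative is $\tau$-Hölder. For integer $s$ it contains, locally, all $s$ times continuously differentiable functions.

**Assumption 1.** The $x_{ij}$ are i.i.d. with a fixed law, and $\mathbb Ex_{ij}=0$, $\mathbb E|x_{ij}|^2=1$, $\mathbb E|x_{ij}|^6<\infty$. Set $\alpha_x=|\mathbb Ex_{ij}^2|^2$ and $\beta_x=\mathbb E|x_{ij}|^4-\alpha_x-2$.

**Assumption 2.** $y_n\to y\in(0,\infty)$.

**Assumption 3.** $T$ is nonrandom, Hermitian and nonnegative definite, and $\sup_p\|T\|<\infty$.

**Assumption 4.** Either $T$ and the $x_{ij}$ are real, or $\alpha_x=0$.

**Assumption 5.** The function $f$ is real and belongs to $C^s(\mathcal U)$ for some $s>1$, where $\mathcal U$ is a bounded open interval containing
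$$\Big[\liminf_p\lambda_{\min}^{T}\,I_{(0,1)}(y)(1-\sqrt y)^2,\ \limsup_p\lambda_{\max}^{T}(1+\sqrt y)^2\Big].\tag{1.2}$$

With $P(z)=T(T-\omega(z))^{-1}$ and $\circ$ the Hadamard product, define
$$a_n(z_1,z_2)=\langle P(z_1)P(z_2)\rangle,\qquad h_n(z_1,z_2)=\langle P(z_1)\circ P(z_2)\rangle,$$
$$\Theta=-(1+\alpha_x)\log(1-a_n)+\beta_xh_n,\qquad \mathcal M(z)=\Big[\alpha_x\frac{\partial_1a_n}{1-a_n}+\beta_x\,\partial_1h_n\Big](z,z).$$
Here $\partial_1=\partial/\partial z_1$. For analytic $f$, the asymptotic mean and variance are
$$\mu_n(f)=-\frac1{2\pi i}\oint f\mathcal M\,dz,\qquad \sigma_n^2(f)=-\frac1{4\pi^2}\oint\oint f'(z_1)f'(z_2)\,\Theta\,dz_1dz_2,\tag{1.3}$$
with contours around (1.2). These are the quantities used by Cui et al. (2026). Formula (2.2) below extends them continuously to $C^s$.

Let $\mathbb K$ denote the Kolmogorov–Smirnov distance, and let $Z$ be standard normal with distribution function $\Phi$.

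**Theorem 1.1.** *Suppose that Assumptions 1–5 hold and that $\sigma_n^2(f)\ge c_0>0$ for all large $n$. Then, for all large $n$,*
$$\mathbb K\Big(\frac{\int f\,dG_n-\mu_n(f)}{\sigma_n(f)},Z\Big)\le K\epsilon_n,\qquad \epsilon_n=\begin{cases}n^{-(s-1)/2}\log n,&1<s\le3,\\ n^{-1},&s>3.\end{cases}$$
*The constant $K$ depends on $f$ only through $s$, $\mathcal U$, $c_0$ and $\|f\|_{C^s}$.*

**Theorem 1.2.** *Let $1<s<3$ and $p=\lfloor n/2\rfloor$, and let the $x_{ij}$ be standard complex Gaussian, so that $\mu_n\equiv0$. There are diagonal matrices $T$ with spectrum in $[1/10,1]$ for which the following hold.*

*(i) There is a bounded sequence $f_n$ in $C^s(\mathcal U)$, with $\liminf\sigma_n^2(f_n)>0$, such that for some $c>0$ and all large $n$,*
$$\mathbb K\Big(\int f_n\,dG_n\big/\sigma_n(f_n),Z\Big)\ge c\,n^{-(s-1)/2}.$$

*(ii) For every sequence $\rho_n\to0$ there is a fixed $f\in C^s(\mathcal U)$, with $\liminf\sigma_n^2(f)>0$, such that for infinitely many $n$,*
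$$\mathbb K\Big(\int f\,dG_n\big/\sigma_n(f),Z\Big)\ge\rho_n\,n^{-(s-1)/2}.$$

**Remark 1.1.** For $f\in C^3$, Theorem 1.1 replaces the rate $n^{-1/2+\kappa}$ of Cui et al. (2026) by $n^{-1}\log n$. It needs six moments instead of ten, and it does not require $y_n<1$ or the convergence of $H_p$. Their rate is already improved on for $f\in C^2$. By the Cramér–Wold device, a joint CLT holds for any $s>1$ whenever the asymptotic means converge and the asymptotic covariance matrix has a nonsingular limit.

**Remark 1.2.** For $s\ge3$ the power $n^{-1}$ is also optimal. Take $T=I$, $f(x)=x$ and complex Gaussian entries. Then $n\operatorname{tr}B_n$ is Gamma$(np)$, and $\mathbb P(\operatorname{tr}B_n\le p)-\frac12\sim(3\sqrt{2\pi np})^{-1}$.

**Remark 1.3.** We do not know whether the logarithm can be removed. Theorem 1.2 concerns the worst population and the centering $\mu_n$. It does not exclude faster rates for special $T$ or for other centerings.

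### 1.2. Literature review

Bai and Silverstein (2004) proved the CLT for analytic $f$, and Pan and Zhou (2008) allowed a general fourth moment. For $T=I$, analyticity was relaxed by Lytova and Pastur (2009), Bai, Wang and Zhou (2010) and Shcherbina (2011). For general $T$, Najim and Yao (2016) treated the fluctuations for $f\in C^3$ and the bias for $f\in C^{18}$. For Wigner matrices, much rougher functions are covered by Sosoe and Wong (2013) and Landon and Sosoe (2022). These papers do not give rates in the distance $\mathbb K$.

Chatterjee (2009) obtained total variation bounds for Wishart matrices from second order Poincaré inequalities. Bao and He (2023) proved the rates $n^{-1/2+\kappa}$ or $n^{-1+\kappa}$ for Wigner matrices with all moments and $f\in C^5$. The closest works are Cui, Hu, Bai and Hu (2025), for analytic $f$, and Cui et al. (2026), for $f\in C^3$. Both give $n^{-1/2+\kappa}$ under ten moments. We know of no earlier matching upper and lower bounds in terms of the smoothness of $f$.

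### 1.3. Organization

Section 2 extends $f$ to the complex plane and splits the LSS into two parts. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. Auxiliary lemmas are in Section 5. Appendix A proves a bound on the characteristic polynomial.

### 1.4. Notation and conventions

Throughout, $n$ is large, $K$ and $c$ are positive constants independent of $n$ and $z$, and $A\lesssim B$ means $A\le KB$. We write $\xi=O_1(\delta)$ if $\mathbb E|\xi|\lesssim\delta$.

For a matrix $A$, $\|A\|$ is the spectral norm and $\|A\|_{\rm hs}=\langle AA^*\rangle^{1/2}$. Its diagonal and off-diagonal parts are $A^{\rm d}$ and $A^{\rm o}$, and $\vec A$ is the column vector of its diagonal entries. The Euclidean norm is $|\cdot|$.

The $j$-th column of $X$ is $x_j$, and $\pi_j=1+|x_j|^2/n$. The symbol $\mathbb E_j$ integrates out $x_j$ only, and $\mathbb E_{ij}$ integrates out $x_{ij}$ only. We put
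$$\eta=|\Im z|,\quad v=|\Im\omega|,\quad\theta=v/|\omega|,\quad R=(T-\omega)^{-1},\quad b=z/\omega=1-\langle P\rangle .$$
Estimates at a single point are proved for $\Im z>0$; the other case follows by conjugation.

### 1.5. Contribution and proof strategy

We cut the Helffer–Sjöstrand integral at height $\eta\asymp n^{-1/2}$.

- *Below this height* we bound the second moment of $\det(x-B_n)$, up to a power of $n$, for arbitrary $T$. This controls the logarithmic potential of $G_n$ by $\log n$ in a weighted $L^1$ norm, and no local law is needed. Kösters (2009) studied such moments for $T=I$. Orthogonal expansions of characteristic polynomials are used for another purpose by Bordenave, Chafaï and García-Zelada (2022).
- *Above this height* we write the LSS as a sum of $np$ terms, each centered in one entry, and apply Stein's method. The use of a loop equation as a Stein identity follows Lambert, Ledoux and Webb (2019). Resampling one coordinate follows Chatterjee (2008). The final recursion for $\mathbb K$ is of the type used by Bolthausen (1984) and Cui et al. (2025).
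- *No regularity of $F^{y_n,H_p}$ is assumed.* The stability factor $\omega'$ may be large, but it enters each error only once, and its integral along horizontal lines is bounded. The proof combines the description of subordination domains in Biane (1997) with the fact that hyperbolically convex sets have short boundaries (see Crane, 2007).

The lower bound uses about $\sqrt n$ population spikes with spacing of order $n^{-1/2}$. The expected number of sample eigenvalues in the gaps of $F^{y_n,H_p}$ is then of order $\sqrt n$.

## 2. Almost analytic extensions

We may assume $s\le4$. Multiply $f$ by a fixed smooth cutoff that is supported in $\mathcal U$ and equals 1 near (1.2). Section 3.1 shows that this is harmless.

Choose a complex-valued $\varrho\in C_c^\infty(\mathbb R)$ with $\int t^k\varrho(t)\,dt=i^k$ for $0\le k\le3$. Let $\chi_0$ be smooth, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. For $\eta\ge0$ put
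$$\tilde f(u+i\eta)=\chi_0(\eta)\int f(u+\eta t)\varrho(t)\,dt,\qquad \tilde f(\bar z)=\overline{\tilde f(z)},$$
$$d\nu=\pi^{-1}\bar\partial\tilde f\,d^2z,\qquad d\nu'=\pi^{-1}\partial_u\bar\partial\tilde f\,d^2z .$$
The integral extends cubic polynomials holomorphically. Moving the derivatives onto $\varrho$ and subtracting the Taylor polynomial of $f$ at $u$ therefore gives
$$|d\nu|\lesssim\eta^{s-1}d^2z,\qquad|d\nu'|\lesssim\eta^{s-2}d^2z.\tag{2.1}$$

By Lemma 5.1(i), $|a_n|<1$ and $|h_n|<1$. So $\log(1-a_n)$ and $h_n$ have bounded imaginary parts, and hence $|\partial_1\Theta|\lesssim1/\eta_1$ and $|\mathcal M|\lesssim1/\eta$. We define
$$\mu_n(f)=\int\mathcal M\,d\nu,\qquad\sigma_n^2(f)=\iint\Theta\,d\nu'd\nu'=-\iint\partial_1\Theta\,d\nu(z_1)\,d\nu'(z_2).\tag{2.2}$$
These linear and quadratic forms are bounded on $C^s$, uniformly in $n$. By Green's formula they do not depend on the choice of extension, and for analytic $f$ they equal (1.3).

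Let $M_n(z)=\int(\lambda-z)^{-1}dG_n(\lambda)$. Put $\eta_0=\Lambda n^{-1/2}$, where $\Lambda$ is a large constant fixed in Proposition 3.1. The Helffer–Sjöstrand formula $f(\lambda)=\int(\lambda-z)^{-1}d\nu$ gives
$$\int f\,dG_n=\int_{\eta\ge\eta_0}M_n\,d\nu+\int_{\eta<\eta_0}M_n\,d\nu=:W+\Delta.\tag{2.3}$$
Let $\mu$ and $\sigma^2$ be given by (2.2) with both measures restricted to $\{\eta\ge\eta_0\}$. All these quantities are real. By (2.1),
$$|\mu-\mu_n(f)|+|\sigma^2-\sigma_n^2(f)|\lesssim\eta_0^{s-1}\lesssim\epsilon_n.\tag{2.4}$$

## 3. Proof of Theorem 1.1

### 3.1. Truncation and localization

Choose $\delta_n\to0$ so slowly that $\delta_n^{-6}\mathbb E[|x_{11}|^6;|x_{11}|\ge\delta_n\sqrt n]\to0$. Truncation at $\delta_n\sqrt n$ changes $X$ with probability $o(1/n)$. Standardizing the truncated entries multiplies $n^{-1/2}X$ by $1+o(1)$ and adds a matrix of norm $o(1)$.

For such entries, (1.9a) and (1.9b) of Bai and Silverstein (2004) state that the spectrum leaves a fixed neighbourhood of (1.2) with probability $o(n^{-l})$, for every $l$. The support of $F^{y_n,H_p}$ also lies in that neighbourhood. Hence the cutoff of Section 2 changes $\int f\,dG_n$ with probability $o(1/n)$. From now on we use the original, untruncated entries.

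### 3.2. Resolvent estimates

Put $r_j=n^{-1/2}T^{1/2}x_j$ and
$$Q=(B-z)^{-1},\qquad L=T^{1/2}Q,\qquad V=T^{1/2}QT^{1/2}.$$
A subscript $j$, or $jk$, on these matrices means that those columns are removed. Define
$$g_j=1+r_j^*Q_jr_j,\quad\beta_j=\frac1{g_j},\quad\tilde\beta_j=\frac1{\mathbb E_jg_j},\quad\tilde b=\frac1{\mathbb Eg_j},\quad\hat b=\frac1n\sum_j\beta_j,$$
$$\gamma_j=\tilde bg_j-1,\quad\mathcal B_j=\{|\gamma_j|>\tfrac12\},\quad\tilde\omega=z/\tilde b,\quad\tilde R=(T-\tilde\omega)^{-1},\quad\tilde P=T\tilde R .$$
We use the following standard facts, for bounded $z$:
$$\begin{gathered}Qr_j=\beta_jQ_jr_j,\qquad Q-Q_j=-\beta_jQ_jr_jr_j^*Q_j,\qquad\|Q-Q_j\|\le1/\eta,\\ |\beta_j|,\,|\tilde\beta_j|\le|z|/\eta\lesssim|b|/\eta,\qquad|Qr_j|^2=|Q^*r_j|^2=|\Im\beta_j|/\eta\lesssim\eta^{-2},\\ z\operatorname{tr}Q=n-p-n\hat b,\qquad M_n=n(b-\hat b)/z.\end{gathered}\tag{3.1}$$
Let $\mathcal D=\{|\Re z|\le K_1,\ \eta_0/2\le\eta\le K_1\}$, where $K_1$ is a large constant. On $\mathcal D$ we have $\eta\le|\omega|\lesssim1$ and $\eta\lesssim\theta\le1$.

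**Proposition 3.1.** *If $\Lambda$ is large enough, the following hold for $z\in\mathcal D$ and nonrandom $A$. The constants depend on $T$ only through an upper bound on $\|T\|$.*

(a) $\tilde\omega=\omega(\tilde z)$ *for a point* $\tilde z$ *with* $|\tilde z-z|\lesssim|\omega|/(n\eta)$.

(b) $\operatorname{Var}(\operatorname{tr}AQ)\lesssim\|A\|^2\theta/\eta^3$, $\ \mathbb E|\gamma_j|^2\lesssim\theta/(n\eta)$, *and* $|\mathbb E\beta_j-\tilde b|\lesssim|b|\theta/(n\eta)$.

(c) $|\mathbb E\operatorname{tr}A(\tilde bV-\tilde P)|\lesssim\|A\|/\eta$.

(d) $\|\langle AT^{1/2}(bQ-R)\rangle\|_{L^2}\lesssim\|A\|_{\rm hs}/(n\eta^2)$.

(e) $\mathbb E\|(bV-P)^{\rm d}\|_{\rm hs}^2\lesssim1/(n\eta^2)$.

(f) $\mathbb E[\pi_j^2;\mathcal B_j]\lesssim1/(n^2\eta)$.

*Proof.* Implicit constants in this proof do not depend on $\Lambda$. We first assume
$$|\tilde\omega-\omega|\le v/2,\tag{3.2}$$
and remove this hypothesis in Step 3. It gives $|t-\tilde\omega|\asymp|t-\omega|$ for all real $t$. Thus $|\tilde b|\asymp|b|$, and $\tilde P$ and $\tilde R$ obey the bounds of Lemma 5.1(i) up to constants. Since $\tilde b=z/\tilde\omega$, also
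$$\mathbb E\|\tilde bL_j\|_{\rm hs}^2=|\Im\tilde b|/\eta\lesssim\theta/\eta.\tag{3.3}$$

*Step 1: proof of (b).* Let $\xi=r_j^*Q_jAQ_jr_j$, $\xi_0=\mathbb E_j\xi$ and $\varepsilon=g_j-\mathbb E_jg_j$. Then $\operatorname{tr}A(Q_j-Q)=\beta_j\xi$, $|\beta_j\xi|\le\|A\|/\eta$, and
$$\beta_j\xi-\tilde\beta_j\xi_0=\tilde\beta_j(\xi-\xi_0)-\tilde\beta_j\varepsilon\,\beta_j\xi .$$
This identity is used as in Shcherbina (2011). Lemma 5.2 and $\|\tilde\beta_jL_j\|_{\rm hs}^2=|\Im\tilde\beta_j|/\eta$ yield
$$\mathbb E_j|(1-\mathbb E_j)\operatorname{tr}AQ|^2\lesssim\|A\|^2|\Im\tilde\beta_j|/(n\eta^3).\tag{3.4}$$

Let $\mathcal A_j=\{|\tilde b/\tilde\beta_j-1|>1/4\}$. On $\mathcal A_j$ we have $|\langle V\rangle-\mathbb E\langle V\rangle|\ge c$. Off $\mathcal A_j$ we have $|\tilde\beta_j|\asymp|b|$ and $\|bL_j\|_{\rm hs}^2\lesssim1/\eta$. Apply Lemma 5.3(i), with exponent 80, to the column martingale of $\operatorname{tr}V$. By (3.4) and Jensen's inequality,
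$$\mathbb P(\mathcal A_j)\lesssim(n^2\eta^3)^{-40}\big(1+\eta^{-40}\mathbb P(\mathcal A_j)\big)+n(n\eta)^{-80}.$$
For large $\Lambda$ this gives $\mathbb P(\mathcal A_j)\lesssim n^{-20}$. The event $\mathcal A_j$ is independent of $x_j$, and all resolvents are bounded by $\sqrt n$. Its contribution to the expectations below is therefore negligible, and we omit it.

Now (3.3) gives $\mathbb E|\Im\tilde\beta_j|\lesssim\theta$. So (3.4) and the Efron–Stein inequality give the variance bound in (b). By (3.1) it also holds for $Q_j$. Together with Lemma 5.2 and (3.3), this bounds $\mathbb E|\gamma_j|^2$.

On $\mathcal B_j\setminus\mathcal A_j$ we have $|\tilde b\varepsilon|>1/4$. Lemma 5.2 therefore gives
$$\mathbb E[\pi_j^2;\mathcal B_j]\lesssim\frac{1+\mathbb E\|bV_j^{\rm d}\|_{\rm hs}^2}{n^2\eta}\lesssim\frac\theta{(n\eta)^2}.\tag{3.5}$$
Finally, $\mathbb E\gamma_j=0$ and $|\beta_j-\tilde b+\tilde b\gamma_j|\lesssim|b||\gamma_j|^2+1_{\mathcal B_j}|b|/\eta$. This proves the last bound in (b).

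*Step 2: the expected resolvent.* For nonrandom $D$, put $A=D\tilde P$ and $e=\mathbb E\operatorname{tr}L_jA$. The identity $\tilde bQ-\tilde R=\tilde R(\tilde bT-B)Q$ gives
$$\mathbb E\operatorname{tr}DT^{1/2}(\tilde bQ-\tilde R)=\tilde b\,\mathbb E\operatorname{tr}(L-L_j)A+(\tilde b-\mathbb E\beta_j)e+\mathbb E(\tilde b-\beta_j)(x_j^*L_jAx_j-e).\tag{3.6}$$
Let $\varkappa=\min(\|A\|,\|A\|_{\rm hs}/\eta)$. Then $\|A\|\le\sqrt n\,\eta\varkappa$ and $\mathbb E\|bL_jA\|_{\rm hs}^2\lesssim\varkappa^2\theta/\eta$.

We have $\operatorname{tr}(L-L_j)A=-\beta_jx_j^*L_jAV_jx_j/n$. Off $\mathcal B_j$ use $|\beta_j|\le2|\tilde b|$ and Cauchy–Schwarz. On $\mathcal B_j$ use the bound $K\|A\|/\eta$. This shows that the first term of (3.6) is $O(\varkappa\theta/\eta)$. The second term is $O(|be|\theta/(n\eta))$ by (b).

Off $\mathcal B_j$ we have $|\tilde b-\beta_j|\le2|\tilde b\gamma_j|$. That part of the third term is thus at most a constant times
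$$\sqrt{\theta/(n\eta)}\,\Big(\sqrt n\,\varkappa\sqrt{\theta/\eta}+\|A\|\sqrt{\theta/\eta^3}\Big)\lesssim\varkappa\theta/\eta .$$
On $\mathcal B_j$, (3.1) bounds the integrand by $K(n\pi_j\|A\|+|be|)/\eta$, and we use (3.5). Altogether,
$$|\mathbb E\operatorname{tr}DT^{1/2}(\tilde bQ-\tilde R)|\lesssim\frac\theta\eta\Big(\varkappa+\frac{|be|}n\Big).\tag{3.7}$$
The bracket is $\lesssim\|A\|_{\rm hs}/\eta\lesssim\|D\|_{\rm hs}/(\theta\eta)$. By duality,
$$\|T^{1/2}(\tilde b\,\mathbb EQ-\tilde R)\|_{\rm hs}\lesssim1/(n\eta^2).\tag{3.8}$$
In particular $\|b\,\mathbb EV_j\|_{\rm hs}\lesssim1$. Now take $D=T^{1/2}D_0$ in (3.7). Then $\varkappa\lesssim\|D_0\|/\theta$ and $|be|/n=|\langle b\,\mathbb EV_jD_0\tilde P\rangle|\lesssim\|D_0\|$. This proves (c).

*Step 3: proof of (a) and removal of (3.2).* We have $\tilde b\,\mathbb E\langle V\rangle=1-\tilde b+O(1/(n\eta))$. So (c), with $A=I$, gives
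$$\varsigma:=1-\langle\tilde P\rangle-\tilde b=O(1/(n\eta)).\tag{3.9}$$
Put $\tilde z=\mathfrak z(\tilde\omega)=z+\tilde\omega\varsigma$. For large $\Lambda$ we have $|\tilde z-z|\le\eta/2$. Uniqueness in (1.1) then gives (a). By Lemma 5.1(ii), $|\tilde\omega-\omega|\le Kv/(n\eta^2)\le v/4$, which improves (3.2).

At $\eta=K_1$, both $|\tilde\omega-z|$ and $|\omega-z|$ are bounded independently of $K_1$. So (3.2) holds there. By continuity in $\eta$, it holds on all of $\mathcal D$.

*Step 4: proof of (d)–(f).* By (a) and Lemma 5.1(i),(ii), the bound (3.8) remains true with $b,R$ in place of $\tilde b,\tilde R$. For (d) it thus suffices to show that $\operatorname{Var}(\operatorname{tr}AQ)\lesssim\|A\|_{\rm hs}^2/\eta^4$. With $\xi,\xi_0$ as in Step 1, this variance is at most $n\mathbb E|\beta_j\xi-\tilde b\xi_0|^2$, and
$$|\beta_j\xi-\tilde b\xi_0|\lesssim|\xi-\xi_0|+|b\xi_0\gamma_j|+1_{\mathcal B_j}\sqrt n\,\|A\|_{\rm hs}/\eta .$$
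Off $\mathcal A_j$ we have $|b\xi_0|\lesssim\|A\|_{\rm hs}\eta^{-3/2}$. By Lemma 5.2, (b) and (3.5), each of the three terms has second moment $O(\|A\|_{\rm hs}^2/(n\eta^4))$. This proves (d).

Next, $(V-V_j)_{ii}=-\beta_j(V_jx_j)_i(x_j^*V_j)_i/n$. Both $(V_jV_j^*)_{ii}$ and $(V_j^*V_j)_{ii}$ are $O(|(V_j)_{ii}|/\eta)$. Let $\mathcal V=\mathbb E\|(V-\mathbb EV)^{\rm d}\|_{\rm hs}^2$. The Efron–Stein inequality gives
$$\mathcal V\le\sum_i\mathbb E|(V-V_j)_{ii}|^2\lesssim\frac{\mathbb E\|bV_j^{\rm d}\|_{\rm hs}^2}{n\eta^2}+\frac{\mathbb P(\mathcal B_j)}{\eta^2}\lesssim\frac{1+\mathcal V}{n\eta^2}.$$
For large $\Lambda$ we absorb $\mathcal V$ and obtain (e). Then (3.5) gives (f). ∎

### 3.3. The rough part

**Proposition 3.2.** $\mathbb P(|\Delta|>K\epsilon_n)\lesssim1/n$.

*Proof.* Let $U(z)=\int\log|z-\lambda|\,dG_n(\lambda)$. Appendix A shows that
$$\mathbb Ee^{2U(x)}\lesssim n^3\qquad\text{uniformly in }x\in\mathbb R\setminus\{0\}.\tag{3.10}$$
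Let $\mathsf c$ be the standard Cauchy law. By the inequalities of Jensen and Markov, $\int U_+\,d\mathsf c\le2\log n$ with probability $1-O(1/n)$. The function $U$ is the Poisson integral of its boundary values, so
$$\int|U|\,d\mathsf c=2\int U_+\,d\mathsf c-U(i).$$

We now bound $U(i)$ from below. The column $x_j$ enters $U(i)$ through the term $\log|g_j(i)|$, and $|g_j(i)|\ge1$. Hence the martingale differences of $U(i)$ are bounded below by $-K$. By Lemma 5.2 their conditional variances are $O(1/n)$. It follows that $\mathbb Ee^{-(U(i)-\mathbb EU(i))}\lesssim1$.

By (3.1) and Proposition 3.1(a),(b), $|\mathbb EM_n(i)|\lesssim1$. Applying this to $T/\eta$ gives $|\mathbb EM_n(i\eta)|\lesssim1/\eta$ for $\eta\ge1$. Also $\mathbb E|U(in)|\lesssim1$, because $0\le\log|1-\lambda/(in)|\le\lambda/n$ for $\lambda\ge0$. Integrating from $1$ to $n$ gives $|\mathbb EU(i)|\lesssim\log n$.

Thus $\int|U|\,d\mathsf c\lesssim\log n$ with probability $1-O(1/n)$. On this event, differentiation of the Poisson integral gives, for all $0<\eta\le1$,
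$$\int_{-K_1}^{K_1}|M_n(u\pm i\eta)|\,du\le\frac1\pi\int_{-K_1}^{K_1}\!\int\frac{|U(x)|\,dx\,du}{(x-u)^2+\eta^2}\lesssim\frac{\log n}\eta .$$
By (2.1), $|\Delta|\lesssim\eta_0^{s-1}\log n\lesssim\epsilon_n$. ∎

### 3.4. The Stieltjes transform and the nonrandom part

From now on $\nu$ and $\nu'$ are restricted to $\{\eta\ge\eta_0\}$, and $z,z_1,z_2$ lie in their supports. A subscript 1 or 2 on a nonrandom quantity refers to $z_1$ or $z_2$. Put
$$\eta_*=\min(\eta_1,\eta_2),\qquad\mathcal E(z_1,z_2)=\frac1{n\,|\omega_1|^{1/2}\,\eta_1\eta_*^2}.$$
By (2.1) and Lemma 5.1(iii),
$$\int|\omega'|\,\mathcal E(z,z)\,|d\nu|+\iint|\omega_1'|\,\mathcal E\,|d\nu(z_1)|\,|d\nu'(z_2)|\lesssim\frac1n\int_{\eta_0}^1\eta^{s-4}d\eta\lesssim\epsilon_n.\tag{3.11}$$
Let $N_j=V_j\tilde R$ and $q_j=(x_j^*N_jx_j-\operatorname{tr}N_j)/n$. Note that
$$\|V_j\|\lesssim\eta^{-1},\qquad\|N_j\|\lesssim\eta^{-2},\qquad\|N_j\|_{\rm hs}\lesssim|\omega|^{-1/2}\eta^{-1}.\tag{3.12}$$

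**Lemma 3.3.** *With $\Xi=\sum_j\beta_jq_j+\langle\tilde PQBQ\rangle$,*
$$M_n(z)=-\omega'(\tilde z)\,\Xi+O_1\big(|\omega'|\,\mathcal E(z,z)\big).$$

*Proof.* Take the trace of $\tilde bQ-\tilde R=\tilde R(\tilde bT-B)Q$, as in Silverstein (1995), and use $\beta_j(Q_j-Q)=Qr_jr_j^*Q$. This gives the exact identity
$$\frac n{\tilde\omega}(\tilde b-\hat b+\varsigma)=(\tilde b-\hat b)\operatorname{tr}Q\tilde P-\Xi.\tag{3.13}$$
Put $\Upsilon=n(\tilde b-\hat b)/z$. By (3.1) and Proposition 3.1(b),
$$\|\tilde b-\hat b\|_{L^2}\lesssim|b|\,n^{-1}\sqrt{\theta/\eta^3},\qquad\|\Upsilon\|_{L^2}\lesssim\eta^{-2}.\tag{3.14}$$
By (b), and by (c) with $A=\tilde R$,
$$\big\|\operatorname{tr}Q\tilde P-\tilde b^{-1}\operatorname{tr}\tilde R\tilde P\big\|_{L^2}\lesssim(\theta\eta^3)^{-1/2}+(|b|v\eta)^{-1}.$$
Since $\sqrt\theta/v\le(\eta|\omega|)^{-1/2}$, we may replace $\operatorname{tr}Q\tilde P$ in (3.13) by $\tilde b^{-1}\operatorname{tr}\tilde R\tilde P=z^{-1}\operatorname{tr}(\tilde P^2-\tilde P)$ at a cost $O_1(\mathcal E)$. After rearranging,
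$$\Upsilon\big(1-\langle\tilde P^2\rangle-\varsigma\big)+n(\tilde z-z)/\tilde\omega^2=-\Xi+O_1(\mathcal E).$$
Here $\Upsilon\varsigma=O_1(\mathcal E)$ and $1-\langle\tilde P^2\rangle=1/\omega'(\tilde z)$.

Finally, $M_n=\Upsilon+n(1/\omega-1/\tilde\omega)$. Lemma 5.1(ii) gives $|(1/\omega)''|\lesssim|\omega'|/(\eta|\omega|^2)$. By (a) and Taylor's formula,
$$n(1/\omega-1/\tilde\omega)=n\,\omega'(\tilde z)(\tilde z-z)/\tilde\omega^2+O\big(|\omega'|/(n\eta^3)\big).$$
Combining the last two displays proves the lemma. ∎

Let $\chi$ be a smooth radial function on $\mathbb C$, equal to 1 on $|\gamma|\le\frac12$ and to 0 on $|\gamma|\ge\frac34$. Define
$$\varphi_j=\tilde b\,\frac{\chi(\gamma_j)}{1+\gamma_j},\qquad\psi_j=\chi(\gamma_j)\log(1+\gamma_j).$$
As functions of $g_j\in\mathbb R^2$, both have bounded first and second derivatives. Off $\mathcal B_j$ we have $\varphi_j=\beta_j$, and the two differentials are multiplication by $-\varphi_j^2$ and by $\varphi_j$. Put
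$$\begin{aligned}q_{ij}&=n^{-1}\big[x_{ij}(x_j^*N_j^{\rm o})_i+(N_j)_{ii}(|x_{ij}|^2-1)\big],\\ d_{ij}&=n^{-1}\big[\bar x_{ij}(V_j^{\rm o}x_j)_i+x_{ij}(x_j^*V_j^{\rm o})_i+(V_j)_{ii}(|x_{ij}|^2-1)\big].\end{aligned}$$
Then $q_j=\sum_iq_{ij}$, $\mathbb E_{ij}q_{ij}=0$ and $d_{ij}=(1-\mathbb E_{ij})g_j$. Both the mean and the variance will come from
$$\Gamma(z_1,z_2)=\sum_{i,j}\varphi_j(z_1)\varphi_j(z_2)\,\mathbb E_{ij}\big[q_{ij}(z_1)d_{ij}(z_2)\big].$$

**Lemma 3.4.** *With errors $O_1(|\omega_1'|\,\mathcal E(z_1,z_2))$, the quantity $\omega'(\tilde z_1)\langle\tilde P_1Q(z_2)BQ(z_1)\rangle$ equals $\partial_1a_n/(1-a_n)$, and $\omega'(\tilde z_1)\Gamma$ equals $\partial_1\Theta$.*

*Proof.* Write $N=N_j(z_1)$, $V=V_j(z_2)$, $x=x_j$ and $\kappa_3=\mathbb Ex_{11}|x_{11}|^2$. In the real case $V$ is symmetric. A direct computation then gives, in both cases of Assumption 4,
$$n\sum_i\mathbb E_{ij}[q_{ij}d_{ij}]=(1+\alpha_x)\frac{x^*NVx}n+\beta_x\langle N^{\rm d}V^{\rm d}\rangle+\ell_j,\tag{3.15}$$
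where, with $C=N^{\rm d}V+NV^{\rm d}-N^{\rm d}V^{\rm d}$,
$$n\ell_j=-(1+\alpha_x)(x^*Cx-\operatorname{tr}C)+\kappa_3\,x^*(N^{\rm o}\vec V+V^{\rm o}\vec N)+\bar\kappa_3\,\vec N^{\top}V^{\rm o}x .$$
We multiply (3.15) by $\varphi_j(z_1)\varphi_j(z_2)$, average over $j$, and treat the three terms in turn.

*First term.* We replace $\varphi_j$ by $\beta_j$. Both versions of the summand are $O(\pi_j\eta_1^{-2}\eta_2^{-1})$, by (3.1) and (3.12). They agree off $\mathcal B_j(z_1)\cup\mathcal B_j(z_2)$, so by (f) the cost is $O_1(\mathcal E)$. The new average is $1+\alpha_x$ times
$$\langle\tilde P_1Q(z_2)BQ(z_1)\rangle=\frac{H(z_1)-H(z_2)}{z_1-z_2},\qquad H(z)=\langle\tilde P_1BQ(z)\rangle .$$
We have $BQ-P=\omega(bQ-R)$ and $\|\tilde P_1-P_1\|_{\rm hs}\lesssim1/(n\eta_1^2)$. So (d) gives $H(z)=a_n(z_1,z)+O_1(\eta_1\mathcal E)$ for $z\in\mathcal D$ with $\eta\ge\eta_*/2$.

If $|z_1-z_2|\ge\eta_1/4$, divide by $z_1-z_2$. Otherwise use Cauchy's formula on the circle $|z-z_1|=\eta_1/2$. In both cases the divided difference is $J+O_1(\mathcal E)$, where
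$$J=\frac{a_n(z_1,z_1)-a_n(z_1,z_2)}{z_1-z_2}.$$
The same two cases show that $|J|\lesssim1/\eta_1$. The identities
$$z_1-z_2=(\omega_1-\omega_2)(1-a_n),\qquad P_1-P_2=(\omega_1-\omega_2)R_1P_2,\qquad P'=\omega'PR$$
give $\omega_1'J=\partial_1a_n/(1-a_n)$.

*Second term.* Restoring column $j$ changes $\langle N^{\rm d}V^{\rm d}\rangle$ by $O(1/(n\eta_1^2\eta_2))$. Let $E_k=b_kT^{1/2}Q(z_k)T^{1/2}-P_k$ for $k=1,2$. We must then estimate
$$\big\langle(P_1\tilde R_1+E_1\tilde R_1)^{\rm d}(P_2+E_2)^{\rm d}\big\rangle .$$
The two terms linear in $E_1$ or $E_2$ are $O_1(\mathcal E)$ by (d), because
$$\|T^{1/2}(P_1\tilde R_1)^{\rm d}\|_{\rm hs}\lesssim\eta_1^{-1},\qquad\|T^{1/2}\tilde R_1P_2^{\rm d}\|_{\rm hs}\lesssim|\omega_1|^{-1/2}\eta_2^{-1}.$$
Apply (d) with $A=T^{1/2}\tilde R_1e_ie_i^*$ and sum the squares over $i$. This gives $\mathbb E\|(E_1\tilde R_1)^{\rm d}\|_{\rm hs}^2\lesssim1/(n|\omega_1|\eta_1^4)$. With (e), the bilinear term is also $O_1(\mathcal E)$. Hence
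$$b_1b_2\langle N^{\rm d}V^{\rm d}\rangle=J_0+O_1(\mathcal E),\qquad J_0=\langle(P_1R_1)\circ P_2\rangle .$$
Here $|J_0|\le1/\eta_1$ and $\omega_1'J_0=\partial_1h_n$.

Write $\varphi_j=\tilde b(1+\upsilon_j)$, so that $|\upsilon_j|\lesssim\min(1,|\gamma_j|)$. By (3.14) and (f), $n^{-1}\sum_j\upsilon_j=O_1(1/(n\eta^2))$. Together with (a) and (b), this gives
$$\frac1n\sum_j\frac{\varphi_j(z_1)\varphi_j(z_2)}{b_1b_2}=1+O_1\big(1/(n\eta_*^2)\big).$$
The summands here are bounded. So the second term contributes $\beta_xJ_0+O_1(\mathcal E)$.

*Third term.* By (e), $\mathbb E|b_2\vec V|^2\lesssim n$, and the same holds if a second column is removed. With (3.12) and Lemma 5.2 we get $\|b_2\ell_j\|_{L^2}\lesssim\sqrt n\,\eta_*\mathcal E$. By (b), replacing $\varphi_j(z_1)\varphi_j(z_2)$ by $\tilde b_1\tilde b_2$ therefore costs $O_1(\mathcal E)$.

For $k\ne j$, define $\ell_j^{(k)}$ by also removing column $k$. Since $\mathbb E_j\ell_j=\mathbb E_j\ell_j^{(k)}=0$,
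$$\mathbb E\,\ell_j\bar\ell_k=\mathbb E(\ell_j-\ell_j^{(k)})\overline{(\ell_k-\ell_k^{(j)})}.$$
It remains to prove that $\|b_2(\ell_j-\ell_j^{(k)})\|_{L^2}\lesssim\mathcal E$.

Removing column $k$ changes $V$ and $N$ by rank one matrices of norms $O(\eta_2^{-1})$ and $O(\eta_1^{-2})$. This changes the coefficients of $n\ell_j$ by $O(\eta_1^{-2}\eta_2^{-1})$ in Euclidean norm, apart from the three vectors
$$(N_j-N_{jk})\vec V_{jk},\qquad(V_j-V_{jk})\vec N_{jk},\qquad\vec N_{jk}^\top(V_j-V_{jk}).$$
We have $Q_j-Q_{jk}=-Q_jr_kr_k^*Q_{jk}$. So, for $w$ independent of $x_k$,
$$\mathbb E_k|(Q_j-Q_{jk})w|^2\lesssim|w|^2/(n\eta^4),$$
and likewise for row vectors. After multiplication by $b_2$, the first vector thus has $L^2$ norm $O(\eta_1^{-3})$. The other two have $L^2$ norm $O(|\omega_1|^{-1/2}\eta_1^{-1}\eta_2^{-2})$. All these bounds are $O(n\mathcal E)$, as required.

We have shown that $\Gamma=(1+\alpha_x)J+\beta_xJ_0+O_1(\mathcal E)$. Since $\omega'(\tilde z_1)=\omega_1'(1+O(1/(n\eta_1^2)))$, the lemma follows. ∎

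**Proposition 3.5.** *We have*
$$M_n(z)=\mathcal M(z)-\omega'(\tilde z)\sum_{i,j}(1-\mathbb E_{ij})(\varphi_jq_{ij})+O_1\big(|\omega'|\mathcal E(z,z)\big),\tag{3.16}$$
$$\omega'(\tilde z_1)\sum_{i,j}\mathbb E_{ij}\big[(\varphi_jq_{ij})(z_1)\,(1-\mathbb E_{ij})\psi_j(z_2)\big]=\partial_1\Theta+O_1\big(|\omega_1'|\mathcal E\big).\tag{3.17}$$

*Proof.* We have $\beta_jq_j=r_j^*Q\tilde Rr_j-\beta_j\langle Q_j\tilde P\rangle$. So both $\beta_jq_j$ and $\varphi_jq_j$ are $O(\pi_j\eta^{-2})$. By (f), $\sum_j(\beta_j-\varphi_j)q_j=O_1(\mathcal E)$.

A check will mark the replacement of $x_{ij}$ by an independent copy, and $\check{\mathbb E}$ integrates out that copy. Then $\check g_j-g_j=\check d_{ij}-d_{ij}$ and
$$\mathbb E_{ij}(\varphi_jq_{ij})=\check{\mathbb E}\big[\check q_{ij}(\check\varphi_j-\varphi_j)\big].$$
Expand $\check\varphi_j$ to first order around $g_j$. Conditionally on the other columns, the sixth moment assumption gives $\|q_{ij}\|_{L^3}\lesssim|N_je_i|/n$ and $\|d_{ij}\|_{L^3}\lesssim1/(n\eta)$. Hence products of one factor $q$ and two factors $d$ have total expectation
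$$\lesssim\mathbb E\|N_j(z_1)\|_{\rm hs}/(n\eta_*^2)\lesssim\mathcal E.\tag{3.18}$$
This covers the Taylor remainders.

Off $\mathcal B_j$, the first order term is $-\varphi_j^2\,\mathbb E_{ij}[q_{ij}d_{ij}]$. On $\mathcal B_j$ we use $\sum_i\mathbb E_{ij}|q_{ij}(z_1)d_{ij}(z_2)|\lesssim\pi_j/(n\eta_1^2\eta_2)$ together with (f). Therefore
$$\sum_{i,j}\mathbb E_{ij}(\varphi_jq_{ij})=-\Gamma(z,z)+O_1(\mathcal E).$$
Lemmas 3.3 and 3.4 now give (3.16).

The summand in (3.17) is $\check{\mathbb E}[\check\varphi_j\check q_{ij}(\check\psi_j-\check{\mathbb E}\check\psi_j)]$. Replacing $\check\varphi_j$ by $\varphi_j$ has a total cost bounded by (3.18). It leaves $\varphi_j\check{\mathbb E}[\check q_{ij}(\check\psi_j-\psi_j)]$. The same expansion as before shows that the sum is $\Gamma(z_1,z_2)+O_1(\mathcal E)$. Apply Lemma 3.4. ∎

### 3.5. The random part

Define
$$Y_{ij}=-\int\omega'(\tilde z)(1-\mathbb E_{ij})(\varphi_jq_{ij})\,d\nu,\qquad W_j=W-\int(\log g_j+\log\tilde b-\psi_j)\,d\nu'.$$
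We have $\operatorname{tr}Q-\operatorname{tr}Q_j=-\partial_z\log g_j$. Integration by parts in $u$ shows that the real variable $W_j$ equals $\int\psi_j\,d\nu'$ plus a function of the other columns. By Proposition 3.5 and (3.11),
$$W-\mu=\sum_{i,j}Y_{ij}+O_1(\epsilon_n),\qquad\sum_{i,j}\mathbb E_{ij}(Y_{ij}W_j)=\sigma^2+O_1(\epsilon_n).\tag{3.19}$$

The integrand in the definition of $W_j$ vanishes off $\mathcal B_j$. On $\mathcal B_j$ it is $O(\pi_j\log(2/\eta))$. So (f) gives
$$\mathfrak d:=\mathbb E\,\pi_j|W-W_j|\lesssim n^{-2}\int_{\eta_0}^1\eta^{s-3}\log(2/\eta)\,d\eta .$$
Let $S=\int_{\eta_0}^1\eta^{s-3}d\eta$. If $s>2$, then $S\lesssim1$ and $\mathfrak d\lesssim n^{-2}$. If $s\le2$, then $S\lesssim\sqrt n\,\epsilon_n$ and $\mathfrak d\lesssim n^{-2}S\log n$. In both cases
$$nS\mathfrak d+S^2\mathfrak d/\epsilon_n\lesssim\epsilon_n.\tag{3.20}$$

The weights
$$\begin{aligned}w_{ij}&=\int\big(|(V_j)_{ii}|+|(V_j^{\rm o}x_j)_i|+|(x_j^*V_j^{\rm o})_i|\big)\,|d\nu'|,\\ \tilde w_{ij}&=\int\big(|(N_j)_{ii}|+|(x_j^*N_j^{\rm o})_i|\big)\,|\omega'|\,|d\nu|\end{aligned}$$
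do not depend on $x_{ij}$. View $Y_{ij}$ and $W_j$ as functions of the value $x$ of that entry. Then
$$|Y_{ij}(x)|\lesssim(1+|x|^2)\tilde w_{ij}/n,\qquad|W_j(x)-W_j(0)|\lesssim(1+|x|^2)w_{ij}/n.\tag{3.21}$$
By (3.12) and the inequalities of Minkowski and Cauchy–Schwarz,
$$\sum_i(w_{ij}^2+\tilde w_{ij}^2)\lesssim nS^2\pi_j,\qquad\sum_i|Y_{ij}|\lesssim S\pi_j.\tag{3.22}$$

Write $\mathbb K_W=\mathbb K((W-\mu)/\sigma,Z)$. Let $\delta\ge\epsilon_n$, and let $\phi$ be one of the functions in Lemma 5.4. Let $x',x''$ be independent copies of $x_{11}$, independent of $X$, and put $\rho=1+|x'|^2+|x''|^2$. Since $\mathbb E_{ij}Y_{ij}=0$,
$$\mathbb E\,Y_{ij}\phi(W_j)=\mathbb E\big[\phi'(W_j)\,\mathbb E_{ij}(Y_{ij}W_j)\big]+\mathcal R_{ij},$$
where
$$\mathcal R_{ij}=\mathbb E\,Y_{ij}(x')\Big[\phi(W_j(x'))-\phi(W_j(x''))-\phi'(W_j(x''))\big(W_j(x')-W_j(x'')\big)\Big].$$
The integrand of $\mathcal R_{ij}$ does not involve $x_{ij}$. We may therefore condition on the event $|x_{ij}|\le2$, which has probability at least $3/4$. Then (3.21) gives
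$$|\mathcal R_{ij}|\lesssim n^{-2}\,\mathbb E\Big[\rho^2w_{ij}\tilde w_{ij}\int_{|t|\le K\rho w_{ij}/n}|\phi''(W_j+t)|\,dt\Big].$$

Now replace $W_j$ by $W$ in the arguments of $\phi$, $\phi'$ and $\phi''$. By (3.22), the total cost is $O(nS\mathfrak d+S^2\mathfrak d/\delta)$. With (3.19), (3.20) and Lemma 5.4 we obtain
$$\mathbb K_W\lesssim\delta+\sup_\phi\mathbb E\int|\phi''(W+t)|\,k(t)\,dt,\tag{3.23}$$
where
$$k(t)=\frac{\rho^2}{n^2}\sum_{i,j}w_{ij}\tilde w_{ij}\,1\{n|t|\le K\rho w_{ij}\}.$$

**Case $1<s\le2$.** Conditionally on the other columns, $\|w_{ij}\|_{L^3}\lesssim S$ and
$$\frac1n\sum_i\|\tilde w_{ij}\|_{L^3}\lesssim\int\|N_j\|_{\rm hs}|\omega'|\,|d\nu|\lesssim1 .$$
Also $\mathbb E\rho^3<\infty$ and $|\phi''|\lesssim1/\delta$. So the last term of (3.23) is $O(S^2/(n\delta))=O(\epsilon_n^2/\delta)$. The choice $\delta=\epsilon_n$ gives $\mathbb K_W\lesssim\epsilon_n$.

**Case $s>2$.** Put $q=16/5$. We claim that, for a large constant $K$, the event
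$$\mathcal G=\Big\{\sum_{i,j}(w_{ij}+\tilde w_{ij})^q\le Kn^2\Big\}$$
has probability $1-O(1/n)$.

For fixed $j$, the $\ell^q$ norm of $(w_{ij}+\tilde w_{ij})_i$ is at most $Kn^{1/q}+F_j(x_j)$, where
$$F_j(x)=\int\big(\|V_j^{\rm o}x\|_{\ell^q}+\|x^*V_j^{\rm o}\|_{\ell^q}\big)|d\nu'|+\int\|x^*N_j^{\rm o}\|_{\ell^q}|\omega'|\,|d\nu| .$$
This seminorm is determined by the other columns. Since $S\lesssim1$, we have $F_j(x)\lesssim|x|$.

Split $x_j=x_j^-+x_j^+$, where $x_j^-$ keeps the entries of modulus at most $n^{1/4}$. Since $q\le4$ and $|\mathbb Ex_j^-|\lesssim1$, we have $\mathbb E_jF_j(x_j^-)\lesssim n^{1/q}$. By Lemma 5.3(ii), $F_j(x_j^-)\lesssim n^{1/q}$ outside an event of probability $Ke^{-cn^{1/8}}$.

The sum $\Sigma=\sum_j|x_j^+|^2$ has mean $O(n)$ and variance $O(n^{3/2})$. So $\Sigma\le n^{5/4}$ with probability $1-O(1/n)$. In that case $\sum_j|x_j^+|^q\le\Sigma^{q/2}\le n^2$. This proves the claim.

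On $\mathcal G$ we have
$$k(t)\lesssim\rho^2\min\big\{1,(\rho/(n|t|))^{6/5}\big\}.$$
This bound is independent of $W$, and its integral is $O(\rho^3/n)$. On $\mathcal G^c$ we use $\int|\phi''|\lesssim1$ and $k(t)\lesssim\rho^2n^{-1}\sum_j\pi_j$. The average $n^{-1}\sum_j\pi_j$ has bounded mean and standard deviation $O(1/n)$, so $\mathcal G^c$ contributes $O(1/n)$. By Lemma 5.4, (3.23) becomes
$$\mathbb K_W\le K\delta+\frac Kn\Big(1+\frac{\mathbb K_W}\delta\Big).$$
Take $\delta$ to be a large multiple of $\epsilon_n\ge1/n$. The last term is absorbed, and again $\mathbb K_W\lesssim\epsilon_n$.

The normal density is bounded. So a perturbation that exceeds $K\epsilon_n$ with probability $O(\epsilon_n)$ changes the distance to $Z$ by $O(\epsilon_n)$. The same is true of changes of size $O(\epsilon_n)$ in the mean and variance. Theorem 1.1 now follows from Section 3.1, (2.3), (2.4) and Proposition 3.2. ∎

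## 4. Proof of Theorem 1.2

*The population.* Fix a large constant $\Lambda_1\ge\Lambda$. Put $v=\Lambda_1n^{-1/2}$, $\ell=200v$ and $k_n=\lfloor1/(4\ell)\rfloor$. Let $T$ have diagonal entries $t_k=\frac12+k\ell$ for $k\le k_n$, and $1/10$ otherwise. Set $c_k=t_k+\ell/2$ and $u_k=\mathfrak z(c_k)$.

On the disc $|w-c_k|\le\ell/4$,
$$\|T(T-w)^{-1}\|_{\rm hs}^2\le\tfrac1{32}+K\Lambda_1^{-2}\le\tfrac18 .$$
By (5.1), $|\mathfrak z'-1|\le1/8$ there, and $\mathfrak z$ preserves the sign of the imaginary part. So $\omega$ continues analytically across $I_k=(u_k-\ell/8,u_k+\ell/8)$. On $I_k$ it takes real values within $\ell/4$ of $c_k$. Hence the intervals $I_k$ are disjoint and $F^{y_n,H_p}$ gives them no mass. Moreover $u_k=c_k\big(1+\frac1{20c_k-2}\big)+o(1)$, so $I_k\subset[\frac12,1]$.

*Eigenvalues in the gaps.* Let $\mathcal H_k$ be the event that $B$ has an eigenvalue within $\ell/20$ of $u_k$. We claim that $\mathbb P(\mathcal H_k)\ge c$.

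Let $T^\sharp$ be $T$ with $t_k$ replaced by $c_k$, and mark the corresponding objects by $\sharp$. Put $z=\mathfrak z^\sharp(c_k+iv)$. By (5.1), for large $\Lambda_1$,
$$v/2\le\Im z\le v,\qquad|z-u_k|\le2v,\qquad\omega^\sharp(z)=c_k+iv .$$
Proposition 3.1(d), with $A=e_ke_k^*$, gives $|b^\sharp\,\mathbb E^\sharp Q_{kk}-i/v|\le K/(\Lambda_1v)$. Since $|b^\sharp|\le2$, we get $|\mathbb E^\sharp Q_{kk}|\ge1/(4v)$. Always $\|Q\|\le2/v$, while $\|Q\|\le1/(8v)$ off $\mathcal H_k$. Thus $\mathbb P^\sharp(\mathcal H_k)\ge1/16$.

The laws of $T^{1/2}X$ and $(T^\sharp)^{1/2}X$ differ only in the variance of row $k$. Their likelihood ratio has second moment $(1-(\ell/2t_k)^2)^{-n}\le K$ under $\mathbb P$. The claim follows by Cauchy–Schwarz.

*The test function.* Let $\chi_1\ge0$ be smooth, equal to 1 on $[-\frac1{20},\frac1{20}]$ and supported in $(-\frac1{10},\frac1{10})$. Put
$$\mathsf g_n(x)=\ell^s\sum_{k\le k_n}\chi_1\big((x-u_k)/\ell\big).$$
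Then $\|\mathsf g_n\|_{C^s}\lesssim1$, and $\|\mathsf g_n\|_{C^{s'}}\to0$ for $s'<s$. With $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $B$,
$$\int\mathsf g_n\,dG_n=\operatorname{tr}\mathsf g_n(B)\ge\mathsf S:=\sum_{k\le k_n}\mathsf g_n(\lambda_k).$$
By interlacing, $\lambda_{k_n+1}\le\|XX^*\|/(10n)$. This is less than $\frac12$ with probability tending to one. Hence $\mathbb E\mathsf S\ge ck_n\ell^s\ge c\,\ell^{s-1}$.

Singular values are 1-Lipschitz for the Frobenius norm. So $\mathsf S$ is a Lipschitz function of $X$, with constant $K\ell^{s-1}\sqrt{k_n/n}$. Gaussian concentration gives
$$\mathbb P\Big(\int\mathsf g_n\,dG_n<c\,n^{-(s-1)/2}\Big)\le e^{-c\sqrt n}.\tag{4.1}$$

*Proof of (i).* Take $f_n(x)=x+\mathsf g_n(x)$. By (1.3), the function $x$ has $\sigma_n^2=\langle T^2\rangle\to1/200$. The form (2.2) is bounded on $C^{s'}$ for $1<s'<s$, so $\sigma_n^2(f_n)\to1/200$ as well. By (4.1) and Theorem 1.1 for the smooth function $x$,
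$$\mathbb P\Big(\int f_n\,dG_n\le0\Big)\le\frac12-c\,n^{-(s-1)/2}+\frac Kn .$$
Since $s<3$, this proves (i).

*Proof of (ii).* Take $f(x)=x+\sum_{m\ge1}2^{-m}\mathsf g_{n_m}(x)$, which lies in $C^s$. If $n_1$ is large, then $f$ and all its partial sums have $\sigma_n^2\in[1/400,1]$ for large $n$. The partial sum preceding the $m$-th term is smooth. So Theorem 1.1 bounds its distance to the normal law by $K_m/n$ for large $n$, with some $K_m\ge1$.

Choose $n_m$ inductively so large that this bound applies and
$$\rho_{n_m}\le4^{-m},\qquad K_m/n_m\le4^{-m}n_m^{-(s-1)/2},\qquad\|\mathsf g_{n_m}\|_\infty\le n_{m-1}^{-2}.$$
At $n=n_m$, the later terms change $\int f\,dG_n$ by at most $1/n$. As in (i),
$$\mathbb P\Big(\int f\,dG_n\le0\Big)\le\frac12-(c\,2^{-m}-K4^{-m})\,n^{-(s-1)/2}.$$
For large $m$ this proves (ii). ∎

## 5. Useful lemmas

**Lemma 5.1.** *For $z\notin\mathbb R$ the following hold.*

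(i) $\|P\|_{\rm hs}<1$, $\ v\ge\eta$, $\ |b|\le1+\sqrt{y_n}$, $\ |\omega-z|\lesssim1$, $\ \|P\|\le1/\theta$, $\ \|R\|\le1/v$, *and* $\|T^{1/2}R\|_{\rm hs}\lesssim|\omega|^{-1/2}$.

(ii) $|\omega'|\le v/\eta$ *and* $|\omega''|\le|\omega'|/\eta$. *If $z$ moves a distance $d\le\eta/2$, then $\omega'$ and each $t-\omega$, $t\in\mathbb R$, change by a factor $1+O(d/\eta)$.*

(iii) $\displaystyle\sup_{0<\eta\le1}\int_{-K_1}^{K_1}\frac{|\omega'(u+i\eta)|}{|\omega(u+i\eta)|^{1/2}}\,du\lesssim1.$

*Proof.* With $P_w=T(T-w)^{-1}$, we have
$$\mathfrak z(w)=w+\langle T\rangle-\langle TP_w\rangle,\quad\Im\mathfrak z(w)=\Im w\,(1-\|P_w\|_{\rm hs}^2),\quad\mathfrak z'(w)=1-\langle P_w^2\rangle.\tag{5.1}$$
These give the first four bounds in (i). The next two follow from $|t-\omega|\ge\max(v,t\theta)$ for $t\ge0$. The last follows from $\|T^{1/2}R\|_{\rm hs}^2\le\|P\|_{\rm hs}\|R\|_{\rm hs}$ and $\omega R=P-I$.

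By (5.1), $\Re\omega'>0$. The Schwarz–Pick lemma, applied to $\omega$ and to $\omega'$, gives the two bounds in (ii). They show that $\omega'$ and $t-\omega$ have logarithmic derivatives bounded by $1/\eta$.

For (iii), let $\tau(dt)=y_nt^2H_p(dt)+\pi^{-1}\eta\,dt$. By (5.1), $\omega$ maps the line $\Im z=\eta$ injectively onto the real analytic graph $\xi+iv(\xi)$ defined by
$$\int\frac{\tau(dt)}{(t-\xi)^2+v^2}=1 .$$
The function $(\xi,\varpi)\mapsto\int(t^2-2t\xi+\varpi)^{-1}\tau(dt)$ is convex on $\{\varpi>\xi^2\}$ and decreasing in $\varpi$. So $\xi^2+v(\xi)^2$ is convex, that is, $(v^2)''\ge-2$. If $\xi_1$ is a local maximum of $v$ and $v(\xi)\le v(\xi_1)$, then
$$(v(\xi_1)-v(\xi))^2\le v(\xi_1)^2-v(\xi)^2\le(\xi-\xi_1)^2.$$

Split $[-r,r]$ into maximal intervals on which $v$ is monotone. On each of them, except possibly the first and the last, the variation of $v$ is at most the length of the interval. So $\min(v,r)$ has variation at most $4r$ on $[-r,r]$. The part of the graph in $\{|w|\le r\}$ thus has length at most $6r$. Summing over dyadic $r\lesssim1$ proves (iii). ∎

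**Lemma 5.2.** *For nonrandom $A$ and $t>0$, we have $\mathbb E|x_j^*Ax_j-\operatorname{tr}A|^2\lesssim\operatorname{tr}AA^*$ and*
$$\mathbb P(|x_j^*Ax_j-\operatorname{tr}A|>t)\lesssim t^{-3}\sum_i|A_{ii}|^3+t^{-6}(\operatorname{tr}AA^*)^3 .$$
*Moreover, $\mathbb E[\pi_j^2;\mathcal B]\lesssim\mathbb P(\mathcal B)+n^{-2}$ for every event $\mathcal B$.*

*Proof.* The first bound follows by expanding the square. Martingale differences satisfy $\|\sum\xi_i\|_{L^6}^2\lesssim\sum\|\xi_i\|_{L^6}^2$. Applying this twice gives $\mathbb E|x_j^*A^{\rm o}x_j|^6\lesssim(\operatorname{tr}AA^*)^3$. For the diagonal part, use the inequality of Fuk and Nagaev (1971) for independent centered variables:
$$\mathbb P\Big(\Big|\sum\xi_i\Big|>t\Big)\lesssim t^{-3}\sum\mathbb E|\xi_i|^3+\exp\Big(-ct^2\Big/\sum\mathbb E|\xi_i|^2\Big).$$
The case $A=I$ gives $\mathbb P(|x_j|^2>p+nt)\lesssim n^{-2}t^{-3}$ for $t\ge1$. This implies the last claim. ∎

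**Lemma 5.3.** (i) (Burkholder, 1973) *For martingale differences $\xi_j$ and $q\ge2$,*
$$\mathbb E\Big|\sum\xi_j\Big|^q\le K_q\Big[\mathbb E\Big(\sum\mathbb E(|\xi_j|^2\mid\mathcal F_{j-1})\Big)^{q/2}+\sum\mathbb E|\xi_j|^q\Big].$$
(ii) (Talagrand; see Tao, 2012, Theorem 2.1.13) *If $F$ is a convex 1-Lipschitz function of independent complex variables bounded by $M$, then $\mathbb P(|F-\mathbb EF|>t)\le Ke^{-ct^2/M^2}$.*

**Lemma 5.4.** *Let $\sigma\asymp1$ and $\delta>0$. Then*
$$\mathbb K_W\lesssim\delta+\sup_\phi\big|\mathbb E[\sigma^2\phi'(W)-(W-\mu)\phi(W)]\big|,$$
*where the supremum is over a family of functions satisfying*
$$|\phi|+|\phi'|+\int|\phi''|\lesssim1,\qquad|\phi''|\lesssim1/\delta,\qquad\sup_t\mathbb E|\phi''(W+t)|\lesssim1+\mathbb K_W/\delta .$$

*Proof.* Let $\phi_x$ be the bounded solution of
$$\sigma^2\phi_x'(w)-(w-\mu)\phi_x(w)=1\{w\le x\}-\Phi((x-\mu)/\sigma).$$
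Both $\phi_x$ and $(w-\mu)\phi_x(w)$ are bounded uniformly in $x$, and the latter is increasing (Chen, Goldstein and Shao, 2011, Lemma 2.3). So $\phi_x'$ has uniformly bounded total variation.

Take $\phi(w)=\delta^{-1}\int_0^\delta\phi_x(w+t)\,dt$. Averaging the equation gives the first claim. The bounds follow from $\phi''(w)=\delta^{-1}(\phi_x'(w+\delta)-\phi_x'(w))$ and the fact that $W$ lies in a given interval of length $\delta$ with probability at most $K\delta+2\mathbb K_W$. ∎

## Appendix A. Proof of (3.10)

Fix a real $x\ne0$. Put $A=-T/(nx)$ and $\mathsf D=\det(I-B/x)=\det(I+X^*AX)$. Let $\mathbb E_{\rm G}$ denote expectation for standard complex Gaussian entries. Only four moments are used here.

**Step 1: comparison with Gaussian entries.** We show that
$$\mathbb E\mathsf D^2\le(n+1)e^{|\beta_x|}\,\mathbb E_{\rm G}\mathsf D^2.\tag{A.1}$$
Expand $\mathsf D$ in principal minors, apply the Cauchy–Binet formula, and center each product $\bar x_{ij}x_{kj}$. This gives
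$$\mathsf D=\sum_{J\subset[n]}\ \sum_{\mathbf i,\mathbf k\in[p]^J}c_J(\mathbf i,\mathbf k)\prod_{j\in J}\big(\bar x_{i_jj}x_{k_jj}-\delta_{i_jk_j}\big).$$
The tensor $c_J$ does not depend on the law of the entries. It is antisymmetric in $\mathbf i$ and, separately, in $\mathbf k$.

Let $S_j$ exchange $i_j$ and $k_j$, and let $\Pi_j$ be multiplication by $1\{i_j=k_j\}$. These operators commute. Terms with different $J$ are orthogonal, so
$$\mathbb E\mathsf D^2=\sum_J\Big(c_J,\prod_{j\in J}(1+\alpha_xS_j+\beta_x\Pi_j)\,c_J\Big),\qquad\mathbb E_{\rm G}\mathsf D^2=\sum_J|c_J|^2 .$$

Consider $m$ pairs of indices. Let $\mathsf A$ be the orthogonal projection onto tensors antisymmetric in both groups, and let $\mathsf P=\prod(1+S_j)$. Then $(m!)^2\mathsf P\mathsf A$ is the Young symmetrizer of the diagram with $m$ rows of length 2. A Young symmetrizer $\mathsf Y$ satisfies $\mathsf Y^2=h\mathsf Y$, where $h$ is the product of the hook lengths (Fulton and Harris, 1991, Lemma 4.26 and the hook length formula). Here $h=m!(m+1)!$. Hence $(\mathsf{APA})^2=(m+1)\mathsf{APA}$, and so $\|\mathsf{APA}\|\le m+1$.

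Now let $|J|=m$ and $J'\subset J$ with $|J'|=r$. The tensor $\prod_{j\in J'}\Pi_jc_J$ is still antisymmetric in the remaining indices. Its squared norm is at most $|c_J|^2(m-r)!/m!$, because at most $(m-r)!$ of the $m!$ orderings of $\mathbf k$ agree with $\mathbf i$ on $J'$. Since $\alpha_x\in\{0,1\}$, the term indexed by $J$ is at most
$$(m+1)\sum_r\binom mr|\beta_x|^r\frac{(m-r)!}{m!}\,|c_J|^2\le(n+1)e^{|\beta_x|}|c_J|^2 .$$
This proves (A.1).

**Step 2: the Gaussian moment.** Let $\mathsf s_\lambda$ be the Schur functions, and let $\mathsf e_k$ be the elementary symmetric functions of the eigenvalues of $A$. The formula of Hanlon, Stanley and Stembridge (1992), combined with the hook content formula, reads
$$\mathbb E_{\rm G}\,\mathsf s_\lambda(AXX^*)=\mathsf s_\lambda(A)\prod_{(i,j)\in\lambda}(n+j-i).$$
By the dual Cauchy identity, $\mathsf D^2=\sum(k-l+1)\,\mathsf s_\lambda(AXX^*)$. The sum is over diagrams $\lambda$ with two columns of lengths $k\ge l\ge0$. For these, $\mathsf s_\lambda(A)=\mathsf e_k\mathsf e_l-\mathsf e_{k+1}\mathsf e_{l-1}$. Substituting $(k,l)\mapsto(l-1,k+1)$ in the second product gives
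$$\mathbb E_{\rm G}\mathsf D^2=n!(n+1)!\sum_{k,l\ge0}\frac{(k-l+1)\,\mathsf e_k\mathsf e_l}{(n-k)!\,(n+1-l)!}=n!(n+1)!\,(c_n^2-c_{n-1}c_{n+1}).\tag{A.2}$$
Here $1/m!=0$ for $m<0$, and $c_m$ is the coefficient of $t^m$ in $e^t\det(I+tA)$.

**Step 3: the saddle point.** For $z\in\mathbb C^+$,
$$n(b-1-\log b)+\operatorname{tr}\log(I-bT/z)=p\int\log(1-\lambda/z)\,dF^{y_n,H_p}(\lambda).\tag{A.3}$$
Indeed, the left side is stationary in $b$ by (1.1). So both sides have derivative $n(b-1)/z$, and both vanish at infinity.

Let $w$ be a limit point of $\omega(x+i\eta)$ as $\eta\downarrow0$. By Lemma 5.1(i), $0<|w|<\infty$, $\|P_w\|_{\rm hs}\le1$ and $\mathfrak z(w)=x$. By (5.1), $\|P_w\|_{\rm hs}=1$ unless $w$ is real.

Parametrize a circle by $t=nx/\zeta$ with $|\zeta|=r=|w|$, and write $\tau=\Re\zeta/r\in[-1,1]$. On this circle,
$$\frac1n\log|e^t\det(I+tA)|=\frac{x\tau}r+\frac12\Big\langle\log\Big(I-\frac{2\tau T}r+\frac{T^2}{r^2}\Big)\Big\rangle .$$
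The right side is concave in $\tau$. Using $x=\Re\mathfrak z(w)$, its derivative at $\zeta=w$ is $(\Re w/r)(1-\|P_w\|_{\rm hs}^2)$. This vanishes if $w$ is not real. If $w$ is real, then $\tau=\pm1$, and the derivative is zero or has the sign of $\tau$. In every case the maximum is attained at $\zeta=w$.

Cauchy's estimates and the real part of (A.3), in the limit $\eta\downarrow0$, now give
$$|c_n^2-c_{n-1}c_{n+1}|\le2(e/n)^{2n}\exp\Big(2p\int\log|1-\lambda/x|\,dF^{y_n,H_p}\Big).$$
By Stirling's formula, $n!(n+1)!(e/n)^{2n}\lesssim n^2$. Together with (A.1) and (A.2), this proves (3.10). ∎

## References

Bai, Z. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 553–605.

Bai, Z., Wang, X. and Zhou, W. (2010). Functional CLT for sample covariance matrices. *Bernoulli* 16, 1086–1113.

Bao, Z. and He, Y. (2023). Quantitative CLT for linear eigenvalue statistics of Wigner matrices. *Ann. Appl. Probab.* 33, 5171–5207.

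Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 705–718.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 1163–1181.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

Crane, E. (2007). A note on the Hayman–Wu theorem. arXiv:0707.1772.

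Cui, J., Hu, J., Bai, Z. and Hu, G. (2025). On the rate of convergence in the CLT for LSS of large-dimensional sample covariance matrices. arXiv:2506.02880.

Cui, J., Liu, Z., Hu, J. and Bai, Z. (2026). Functional CLT for general sample covariance matrices. arXiv preprint, March 2026.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

Fulton, W. and Harris, J. (1991). *Representation Theory: A First Course.* Springer.

Hanlon, P. J., Stanley, R. P. and Stembridge, J. R. (1992). Some combinatorial aspects of the spectra of normally distributed random matrices. *Contemp. Math.* 138, 151–174.

Kösters, H. (2009). Characteristic polynomials of sample covariance matrices. arXiv:0906.2763.

Lambert, G., Ledoux, M. and Webb, C. (2019). Quantitative normal approximation of linear statistics of β-ensembles. *Ann. Probab.* 47(5).

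Landon, B. and Sosoe, P. (2022). Almost-optimal bulk regularity conditions in the CLT for Wigner matrices. arXiv:2204.03419.

Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37, 1778–1840.

Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26, 1837–1887.

Pan, G. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18, 1232–1270.

Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. *Zh. Mat. Fiz. Anal. Geom.* 7, 176–192.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 331–339.

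Sosoe, P. and Wong, P. (2013). Regularity conditions in the CLT for linear eigenvalue statistics of Wigner matrices. *Adv. Math.* 249, 37–87.

Tao, T. (2012). *Topics in Random Matrix Theory.* American Mathematical Society.
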